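# Two Sign Flips Suffice: A Short Proof that Spherical Watermark Matches Gaussian Moments to Order Three

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical Watermark (Hu et al., 2026) turns a binary message into the initial noise of a diffusion model. Its main theorem says that, for independent uniform message and padding bits, this noise has the moments of a standard Gaussian up to order three under every fixed key. We give a short proof. One flip of the input bits shows that two given code coordinates are uncorrelated, and a second flip negates the whole codeword. These two facts yield 3-wise independence, the spherical 3-design property and the Gaussian moments together, with no rank criterion or case analysis of triples. We also reprove the accompanying limit theorem, which requires a Haar-random rotation, without Stein's method. For such a rotation in dimension $n$, each normalized coordinate has expected Wasserstein distance at most $3/\sqrt n$ from the standard normal law, whatever the code parameters.

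## 1 Introduction

A diffusion model produces an image from Gaussian noise, and this noise can be approximately recovered from the image. A provider can therefore trace its outputs by encoding an identifier in the noise. Since the model expects Gaussian input, the basic theoretical question is how much of the Gaussian law survives the encoding.

Hu et al. (2026) answer this question for their scheme, Spherical Watermark. It mixes repeated message bits with padding, converts the result to a unit vector, rotates it, and multiplies it by a random radius. For uniform input bits, they prove that the mixed bits are 3-wise independent and that the unit vectors form a spherical 3-design, so the noise has Gaussian moments up to order three. Their proof excludes linear relations among triples of rows of a binary matrix, and then checks the moments type by type. A further argument, by Stein's method, shows that a typical rotation makes a given coordinate asymptotically normal.

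In this paper, we observe that third order needs no separate analysis, because *the code is closed under negation*. Flip every padding bit, and also flip every message bit if the mixing parameter $s$ is even. Every code bit then changes, so all odd moments of the associated sign vector vanish. Only the covariance remains, and it is the identity because no two code bits use the same set of inputs.

Our contributions are as follows. 1) We prove the main theorem from these two facts, under a slightly weaker condition on the mixing pattern, and obtain all higher odd moments at no cost. 2) For a Haar-random rotation, we derive the normal limit from the same two facts and one Gaussian integral. The rate $n^{-1/2}$ is retained, and its constant becomes absolute. 3) We show that a single sample is exactly Gaussian after averaging over a Haar rotation, and that this fails for every fixed key.

## 2 Related Works

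Gaussian Shading (Yang et al., 2024) and the PRC watermark (Gunn et al., 2025) use cryptography to imitate the Gaussian prior. Hu et al. (2026) use a linear code and a rotation instead. Their Appendix C is the only earlier proof of their theorem that we know. Gesny & Giboulot (2026) stress the difference between guarantees for a fixed key and guarantees averaged over keys, which also matters here.

The principle behind our main proof is classical. Adjoining the negatives to a two-level orthogonal array of strength two gives strength three. This is the foldover construction (Box & Wilson, 1951; Seiden & Zemach, 1966). Likewise, antipodal sets satisfy the odd-degree conditions for a spherical design automatically (Delsarte et al., 1977). Closest to our use is Kuperberg (2006, proof of Theorem 1.1), who gains one degree of cubature accuracy from a code containing the all-ones word. Our observation is that the code of Hu et al. already contains this word, for all parameters and keys.

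The near-normality of typical projections goes back to Sudakov (1978), and Bobkov (2010) studies it in Wasserstein distance. We borrow the use of two independent copies from Diaconis & Freedman (1984). The closest computation is that of Bobkov et al. (2023, Proposition 3.1 and Corollary 5.1). Using Fourier analysis, they reduce the mean squared $L^2$ distance between distribution functions to an expected square root, which they bound by a polynomial. We follow this plan with an added weight $1+x^2$, which gives Wasserstein distance. We evaluate the integral directly, as in the energy-distance identity (Székely & Rizzo, 2013). None of these results is assumed in our proofs.

## 3 Method

### 3.1 Problem Formulation

Fix positive integers $N,l_m,l_r,s$, and put $n=Nl_m+l_r$, the dimension that Hu et al. call $l_x$. The *input bits* are the message bits $m_1,\dots,m_{l_m}$ and the padding bits $p_1,\dots,p_{l_r}$. As in the original theorem, they are independent and uniform.

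**Key.** The key consists of an orthogonal $n\times n$ matrix $\mathbf C$ and $s$-element sets $G_{ij}\subseteq\{1,\dots,l_r\}$, for $i\le N$ and $j\le l_m$. We assume that, for each $j$, the sets $G_{1j},\dots,G_{Nj}$ are distinct. Algorithm 1 of Hu et al. makes them disjoint, so all of their keys are covered. The sets are fixed throughout.

**Embedding.** The codeword $\mathbf z^{(1)}\in\{0,1\}^n$ has the coordinates

$$m_j\oplus\bigoplus_{k\in G_{ij}}p_k\quad(i\le N,\ j\le l_m),\qquad\qquad p_k\quad(k\le l_r).\tag{1}$$

This is their product $\mathbf T\mathbf x$, written entry by entry. The remaining stages are

$$\mathbf v=2\mathbf z^{(1)}-\mathbf 1,\qquad \mathbf z^{(2)}=\mathbf v/\sqrt n,\qquad \mathbf z^{(3)}=\mathbf C\mathbf z^{(2)},\qquad \mathbf z_w=r\,\mathbf z^{(3)},\tag{2}$$

where $r\ge0$ is independent of everything else and $r^2\sim\chi^2(n)$.

**Terminology.** A finite subset of the unit sphere is a *spherical 3-design* if each polynomial of degree at most three has the same average over the subset as over the sphere. The Wasserstein distance $W_1$ between two laws on $\mathbb R$ is the infimum of $\mathbb E|X-Y|$ over their couplings. In terms of distribution functions, it equals $\int|F-G|\,dx$. We write $\Phi$ for the standard normal distribution function.

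### 3.2 Methodological Design

We follow one property through all the stages of (2).

**Definition 3.1.** *A random vector $\mathbf X\in\mathbb R^n$ with finite moments is $\sigma^2$-balanced if $-\mathbf X$ has the same law as $\mathbf X$ and $\mathbb E[\mathbf X\mathbf X^\top]=\sigma^2\mathbf I$.*

Two rules follow immediately.

**Matching.** Two $\sigma^2$-balanced vectors give the same expectation to every polynomial of degree at most three. Indeed, all monomials of odd degree have mean zero, and the definition prescribes the means of the quadratic ones.

**Transport.** Let $\mathbf X$ be $\sigma^2$-balanced, let $\mathbf C$ be a fixed orthogonal matrix, and let $t$ be an independent scalar with finite moments. Then $t\mathbf C\mathbf X$ is $\sigma^2\mathbb E[t^2]$-balanced, because negating $\mathbf X$ negates it and $\mathbf C\mathbf C^\top=\mathbf I$.

### 3.3 Theoretical Analysis

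We state the results in the order of the embedding and prove them in the Appendix. The first lemma records what we need from the code.

**Lemma 3.1.** *The sign vector $\mathbf v$ is $1$-balanced.*

The two rules turn this into the main theorem. It contains Theorems 3.1 and 3.2 of Hu et al., the non-asymptotic part of their Lemma 3.3, and their conclusion about the moments of the noise.

**Theorem 3.2 (Main theorem).** *In the setting of Section 3.1, with independent uniform input bits, the following hold for every fixed key.*

1. *The bits of $\mathbf z^{(1)}$ are uniform, 2-wise independent and 3-wise independent.*
2. *Each of $\mathbf z^{(2)}$ and $\mathbf z^{(3)}$ is uniformly distributed on a spherical 3-design. Their coordinates have mean $0$ and variance $1/n$.*
3. *The mixed moments of $\mathbf z_w$ of total degree at most three, and those of every odd total degree, equal the corresponding moments of $\mathcal N(\mathbf 0,\mathbf I_n)$.*

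The remaining results concern a random rotation. They rest on a general estimate for projections.

**Lemma 3.3.** *Let $\mathbf u$ be a $(1/n)$-balanced random unit vector in $\mathbb R^n$. For $\mathbf a\in\mathbb R^n$, let $F_{\mathbf a}$ be the distribution function of $\langle\mathbf a,\mathbf u\rangle$. If $\mathbf c$ is uniform on the unit sphere, then*

$$\mathbb E_{\mathbf c}\,W_1(F_{\sqrt n\,\mathbf c},\Phi)\le 3/\sqrt n .$$

**Theorem 3.4 (Random rotation).** *In the setting of Section 3.1, let $\mathbf C$ be Haar distributed on the orthogonal group and independent of the input bits and of $r$.*

1. *For each coordinate $i$,*
$$\mathbb E_{\mathbf C}\,W_1\Big(\mathrm{Law}\big(\sqrt n\,z^{(3)}_i\mid\mathbf C\big),\ \mathcal N(0,1)\Big)\le 3/\sqrt n .$$
*In particular, this distance tends to zero in probability over $\mathbf C$ as $n\to\infty$, however $N,l_m,l_r,s$ vary.*
2. *Averaged over $\mathbf C$, a single sample $\mathbf z_w$ has exactly the law $\mathcal N(\mathbf 0,\mathbf I_n)$.*

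Part 1 is the limit in Lemma 3.3 of Hu et al. Their statement speaks of a fixed rotation, but their proof takes it to be Haar distributed and argues in probability over it. Some such assumption is necessary, since $\mathbf C=\mathbf I$ gives $\sqrt n\,z_i^{(3)}=\pm1$.

## 4 Comparison

Table 1 shows what replaces each step of the original argument. The first four rows make up the main theorem.

Table 1: Ingredients of the two proofs.

| Step | Hu et al. (2026), Appendix C | This paper |
|---|---|---|
| 3-wise independence | Rank criterion over $\mathbb F_2$, then cases for three rows | Two flips, then matching |
| Spherical design | Moment computations for each type of monomial | Matching |
| Rotation | Change of variables on the sphere | Transport |
| Gaussian moments | Polar decomposition of the Gaussian | Transport, with $\mathbb E r^2=n$ |
| Normal limit | Dependency graph, a Stein bound (Ross, 2011), moments and concentration of Haar entries | One integral for a Gaussian pair |

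**Dependence on parameters.** The original normal approximation has order $D^2/\sqrt n$, where $D$ is the degree of the dependency graph. It treats $D$ as constant by holding $N$ and $l_m$ fixed. Theorem 3.4 has no such factor. With a full Haar rotation in the default dimension $n=16384$, its bound is below $0.024$.

**Block rotations.** Hu et al. use smaller rotations in practice. Theorem 3.2 covers block-diagonal $\mathbf C$ unchanged. If each block is Haar distributed and has size $l_C$, Lemma 3.3 applies to the corresponding normalized block of $\mathbf v$. It gives the bound $3/\sqrt{l_C}$ in Theorem 3.4(1).

## 5 Discussion and Limitations

Hu et al. also describe $\mathbf z_w$ informally as standard Gaussian. This is true in the sense of Theorem 3.4(2), but false for every fixed key. The quartic polynomial $f(\mathbf z)=\sum_a(\mathbf C^\top\mathbf z)_a^4$ satisfies

$$\mathbb Ef(\mathbf z_w)=\mathbb E[r^4]/n=n+2,$$

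whereas its Gaussian mean is $3n$, and $n\ge2$. Thus Theorem 3.2 cannot be extended to degree four.

The uniform-message hypothesis, which we share with the original, cannot be dropped. If the message is fixed and $s=1$, each mixed bit is determined by one padding bit, so even pairwise independence fails.

Finally, these results do not give undetectability under key reuse. For two exact latents made with one key, $n\langle\mathbf z_w,\mathbf z_w'\rangle/(\|\mathbf z_w\|\|\mathbf z_w'\|)=\langle\mathbf v,\mathbf v'\rangle$ is an integer. For two independent Gaussian vectors, this has probability zero.

## 6 Conclusion

With uniform input bits, the sign vector of Spherical Watermark is symmetric and has identity covariance. Each fact follows from one flip of the input. Together they prove the third-order guarantee for every key, and a parameter-free normal approximation of each coordinate for a Haar-random rotation.

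## References

S. G. Bobkov. On a theorem of V. N. Sudakov on typical distributions. *Journal of Mathematical Sciences*, 167:464–473, 2010.

S. G. Bobkov, G. P. Chistyakov, and F. Götze. Asymptotic expansions and two-sided bounds in randomized central limit theorems. arXiv:2308.02693, 2023.

G. E. P. Box and K. B. Wilson. On the experimental attainment of optimum conditions. *Journal of the Royal Statistical Society B*, 13, 1951.

P. Delsarte, J.-M. Goethals, and J. J. Seidel. Spherical codes and designs. *Geometriae Dedicata*, 6:363–388, 1977.

P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12, 1984.

E. Gesny and E. Giboulot. Secure seed-based multi-bit watermarking for diffusion models from first principles. arXiv:2605.06153, 2026.

S. Gunn, X. Zhao, and D. Song. An undetectable watermark for generative image models. *ICLR*, 2025.

X. Hu, J. Jin, S. Li, W. Peng, X. Zhang, and Z. Qian. Spherical Watermark: Encryption-free, lossless watermarking for diffusion models. *ICLR*, 2026.

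G. Kuperberg. Numerical cubature using error-correcting codes. *SIAM Journal on Numerical Analysis*, 44, 2006. arXiv:math/0402047.

N. Ross. Fundamentals of Stein's method. *Probability Surveys*, 8, 2011.

E. Seiden and R. Zemach. On orthogonal arrays. *Annals of Mathematical Statistics*, 37, 1966.

V. N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Doklady Akademii Nauk SSSR*, 243, 1978.

G. J. Székely and M. L. Rizzo. Energy statistics: A class of statistics based on distances. *Journal of Statistical Planning and Inference*, 143, 2013.

Z. Yang, K. Zeng, K. Chen, H. Fang, W. Zhang, and N. Yu. Gaussian Shading: Provable performance-lossless image watermarking for diffusion models. *CVPR*, 2024.

## Appendix

Appendix A proves the main theorem. Appendix B proves the supplementary results on random rotations.

## A Proof of the Main Theorem

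**Proof of Lemma 3.1.** Flipping any fixed set of input bits preserves their joint law.

*First flip.* By (1), two different coordinates $a,b$ are parities of different sets of input bits. Flip a bit that belongs to exactly one of these sets. This negates $v_av_b$, so $\mathbb E[v_av_b]=0$. Since $v_a^2=1$, we have $\mathbb E[\mathbf v\mathbf v^\top]=\mathbf I$.

*Second flip.* Working modulo $2$, add $1$ to every padding bit and $s+1$ to every message bit. Each coordinate in (1) changes by $2s+1$ or by $1$. Hence $\mathbf v$ becomes $-\mathbf v$, and the two have the same law. $\square$

**Proof of Theorem 3.2.** By Lemma 3.1 and transport, $\mathbf z^{(2)}$ and $\mathbf z^{(3)}$ are $(1/n)$-balanced. Since $\mathbb E r^2=n$, the vector $\mathbf z_w$ is $1$-balanced. We apply the matching rule three times.

1. A vector of independent uniform signs is $1$-balanced. On $\{\pm1\}^n$, the indicator that the coordinates in a set $A$ take prescribed values $\varepsilon_a$ is the polynomial $\prod_{a\in A}(1+\varepsilon_ax_a)/2$. For $|A|\le3$, the vector $\mathbf v$ therefore shows each such pattern with probability $2^{-|A|}$.

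2. A uniform unit vector is $(1/n)$-balanced, because its law is invariant under coordinate sign changes and permutations, and its squared coordinates sum to $1$. So $\mathbf z^{(2)}$ and $\mathbf z^{(3)}$ match it up to degree three. Both are uniform on their supports, since they determine the input: from (1), read off the padding and then the message.

3. A standard Gaussian vector is $1$-balanced, so it matches $\mathbf z_w$ up to degree three. All moments of odd total degree vanish for both by symmetry. $\square$

## B Proofs for a Random Rotation

**Proof of Lemma 3.3.** We first project onto a Gaussian vector, and then correct its length.

*A Gaussian integral.* Let $X,Y$ be jointly Gaussian standard normal variables with correlation $\rho\in[-1,1]$. Then $D=X-Y$ and $S=X+Y$ are independent, with variances $2-2\rho$ and $2+2\rho$. Hence $\mathbb E|D|=2\sqrt{(1-\rho)/\pi}$ and $\mathbb E|D|^3=4(1-\rho)\,\mathbb E|D|$. Integrating $1+x^2$ between $X$ and $Y$, and using the symmetry between them, we get

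$$\begin{aligned}
H(\rho):=\int(1+x^2)\Pr[X\le x<Y]\,dx
&=\tfrac12\,\mathbb E\Big|X-Y+\tfrac13(X^3-Y^3)\Big|\\
&=\tfrac12\,\mathbb E\Big[|D|\Big(1+\tfrac{S^2}4+\tfrac{D^2}{12}\Big)\Big]
=\frac{(11+\rho)\sqrt{1-\rho}}{6\sqrt\pi}.
\end{aligned}$$

We have $\sqrt{1-\rho}\ge1-\rho/2-\rho^2/2$, because the difference equals $t(t-1)^2(t+2)/2$ with $t=\sqrt{1-\rho}$. Therefore

$$H(0)-H(\rho)\le\frac{9\rho+12\rho^2+\rho^3}{12\sqrt\pi}.\tag{3}$$

*Two copies.* Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$, $\mathbf u$ and a copy $\mathbf u'$ of $\mathbf u$ be independent. Given $\mathbf u$ and $\mathbf u'$, the variables $\langle\mathbf g,\mathbf u\rangle$ and $\langle\mathbf g,\mathbf u'\rangle$ form a pair as above, with $\rho=\langle\mathbf u,\mathbf u'\rangle$. In particular $\mathbb EF_{\mathbf g}(x)=\Phi(x)$, so

$$\begin{aligned}
\mathbb E\big(F_{\mathbf g}(x)-\Phi(x)\big)^2
&=\Phi(x)\big(1-\Phi(x)\big)-\mathbb E\big[F_{\mathbf g}(x)\big(1-F_{\mathbf g}(x)\big)\big]\\
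&=\Phi(x)\big(1-\Phi(x)\big)-\Pr\big[\langle\mathbf g,\mathbf u\rangle\le x<\langle\mathbf g,\mathbf u'\rangle\big].
\end{aligned}$$

Against the weight $1+x^2$, the last two terms integrate to $H(0)$ and $\mathbb EH(\rho)$, by Tonelli's theorem. Since $\mathbf u'$ is $(1/n)$-balanced and $\|\mathbf u\|=1$, the variable $\rho$ is symmetric with $\mathbb E\rho^2=1/n$. Cauchy–Schwarz, the identity $\int(1+x^2)^{-1}dx=\pi$, and (3) now give

$$\mathbb E\,W_1(F_{\mathbf g},\Phi)^2\le\pi\,\mathbb E\int(1+x^2)(F_{\mathbf g}-\Phi)^2\,dx=\pi\big(H(0)-\mathbb EH(\rho)\big)\le\frac{\sqrt\pi}{n}.\tag{4}$$

*Length correction.* Realize $\mathbf c$ as $\mathbf g/\|\mathbf g\|$, and couple the two projections by using the same $\mathbf u$. Since $\mathbb E_{\mathbf u}\langle\mathbf c,\mathbf u\rangle^2=1/n$,

$$W_1(F_{\sqrt n\,\mathbf c},F_{\mathbf g})\le\big|\sqrt n-\|\mathbf g\|\big|\;\mathbb E_{\mathbf u}|\langle\mathbf c,\mathbf u\rangle|\le\Big|1-\frac{\|\mathbf g\|}{\sqrt n}\Big|\le\Big|1-\frac{\|\mathbf g\|^2}{n}\Big|.$$

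The last quantity has mean at most $\sqrt{2/n}$, because $\|\mathbf g\|^2$ has mean $n$ and variance $2n$. With (4) and the triangle inequality,

$$\mathbb E\,W_1(F_{\sqrt n\,\mathbf c},\Phi)\le\frac{\pi^{1/4}+\sqrt2}{\sqrt n}<\frac3{\sqrt n}.\qquad\square$$

**Proof of Theorem 3.4.**

1. The $i$th row $\mathbf c$ of $\mathbf C$ is uniform on the unit sphere and independent of $\mathbf z^{(2)}$, and $z_i^{(3)}=\langle\mathbf c,\mathbf z^{(2)}\rangle$. Apply Lemma 3.3 with $\mathbf u=\mathbf z^{(2)}$. Markov's inequality gives convergence in probability.

2. Let $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_n)$ be independent of $\mathbf C$. Given $r$ and $\mathbf z^{(2)}$, the vector $\mathbf z_w$ is uniform on the sphere of radius $r$. Given $\mathbf g$, the vector $\mathbf C\mathbf g$ is uniform on the sphere of radius $\|\mathbf g\|$. The two radii have the same law, so $\mathbf z_w$ has the law of $\mathbf C\mathbf g$. Conditioning on $\mathbf C$ shows that this law is $\mathcal N(\mathbf 0,\mathbf I_n)$. $\square$
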